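\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Necessary and sufficient conditions for complete and quick convergence of convex M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hat m_n$ minimize a sum of $n$ i.i.d.\ convex functions on $\R^d$. We bound the supremal tail probabilities of its error from above and from below, and deduce a Baum--Katz theorem for $\hat m_n$. For $d\ge2$ no integrability condition on a single observation characterises $r$-complete or $r$-quick convergence. The correct conditions ask, for each $k$, for a moment of order $r+k$ of an explicit function of $k$ observations. For regression losses the conditions with $k\le d$ are necessary and sufficient. For arbitrary convex losses whose subgradients have a moment of order greater than one, finitely many of them are necessary and sufficient, but already in the plane any prescribed $k$ can be the decisive one. If only a first moment exists and the criterion function is differentiable at its minimizer, we give a series criterion. In all these cases complete and quick convergence are equivalent. In general they are not.
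\end{abstract}

\section{Introduction}

Let $(S,\mathcal S,Q)$ be a probability space and let $h:S\times\R^d\to\R$ be measurable in its first and convex in its second argument. Our standing assumptions are that the integral
\[
 M(t):=\int_S h(z,t)-h(z,0)\,Q(dz)
\]
converges absolutely for all $t\in\R^d$, and that $M$ has exactly one minimizer $m$. Given independent $X_1,X_2,\ldots$ with law $Q$, the \emph{convex M-estimator} $\hat m_n$ is any measurable choice of a minimizer of $t\mapsto\sum_{i\le n}h(X_i,t)$. If there is no minimizer we put $|\hat m_n-m|:=\infty$. Let
\[
 L_\eps:=\sup\{n:|\hat m_n-m|>\eps\},\qquad N_\eps:=\#\{n:|\hat m_n-m|>\eps\},
\]
with $\sup\emptyset:=0$. For $r>0$ the estimator converges \emph{$r$-quickly} if $\E L_\eps^r<\infty$ for all $\eps>0$. It converges \emph{$r$-completely} if $\sum_n n^{r-1}\PP(|\hat m_n-m|>\eps)<\infty$ for all $\eps>0$. We ask for which $h$ and $Q$ these properties hold.

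To state the answer, put
\[
 f_i(t):=h(X_i,m+t)-h(X_i,m),\qquad F:=\E f_1,\qquad f_I:=\sum_{i\in I}f_i,\qquad S_n:=f_1+\dots+f_n,
\]
and let $B_x$ be the closed Euclidean ball of radius $x$ around $0$. For convex $G:\R^d\to\R$ define
\[
 \phi_x(G):=\min\{|g|:g\in\partial G(t),\ t\in B_x\}.
\]
This quantity is non-increasing in $x$ and vanishes exactly when $G$ has a minimizer in $B_x$. It may be read as the force with which $G$ pulls out of the ball. The size of a single observation is measured by
\[
 \Lambda_i:=\max\{|g|:g\in\partial f_i(t),\ t\in B_1\},\qquad\Lambda:=\Lambda_1,
\]
where the radius $1$ is only a normalisation. Both functionals are semicontinuous under locally uniform convergence and hence measurable. For $0<x\le1$ and finite $I\neq\emptyset$ let
\[
 V_I(x):=\min\Big\{\phi_x(f_I),\ \min_{i\in I}\Lambda_i\Big\},\qquad V_k(x):=V_{\{1,\dots,k\}}(x).
\]
Thus $V_k(x)$ is large when $k$ observations are all large and jointly pull out of $B_x$. Our conditions are
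\begin{equation}
 \E\big[V_k(\eps)^{\,r+k}\big]<\infty\qquad\forall\;\eps\in(0,1].\tag{$C_k$}
\end{equation}
We call $h$ \emph{of regression type} if $h(z,t)=\psi_z(\langle w_z,t\rangle)$ with vectors $w_z$ and convex functions $\psi_z:\R\to\R$. This class contains least squares, quantile, Huber, logistic and Poisson regression, and it contains every loss if $d=1$. For such $h$, with no further assumption, Theorem \ref{main} states that
\[
 \text{$r$-quick convergence}\iff\text{$r$-complete convergence}\iff(C_1),\dots,(C_d).
\]
For arbitrary convex $h$ with $\E\Lambda^s<\infty$ for some $s>1$, the same holds with the conditions $(C_k)$, $k<r/(s-1)$.

\begin{remark}\label{line}
For $d=1$ we have $V_1(\eps)=\max\{0,-D^+h(X_1,m+\eps),D^-h(X_1,m-\eps)\}$, where $D^\pm$ are the one-sided derivatives. Here the position of $\hat m_n$ relative to $m\pm\eps$ is governed by the sign of a random walk with drift. The criterion $(C_1)$ is then essentially contained in the results of Janson \cite{Janson} and of Kesten and Maller \cite{KM} on last exit times. No such reduction is available for $d\ge2$.
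\end{remark}

For the arithmetic mean the question is classical. Hsu and Robbins (1947) \cite{HR} and Erd\H{o}s (1949) \cite{Erdos} settled the case $r=1$, and Baum and Katz (1965) \cite{BK} showed that both properties are equivalent to $\E|X_1|^{r+1}<\infty$. Quick convergence was introduced by Strassen (1967) \cite{Strassen} and developed by Lai (1976) \cite{Lai}, and the counting variable $N_\eps$ was studied by Slivka and Severo (1970) \cite{SS}. For convex M-estimators, Haberman (1989) \cite{Haberman} and Niemiro (1992) \cite{Niemiro} proved strong consistency. Niemiro also showed that $\E\Lambda^s<\infty$ implies $\PP(L_\eps\ge n)=o(n^{1-s})$, which gives $r$-quick convergence for $r<s-1$. Stute (1983) \cite{Stute} and Hjort and Fenstad (1992) \cite{HF} found the limit law of $\eps^2L_\eps$ in regular problems, and Schreuder, Brunel and Dalalyan \cite{SBD} obtained a non-asymptotic law of the iterated logarithm. Our starting point is the paper of Ferger (2023) \cite{Ferger}. For $d=1$ he bounds the tails of $\sup_{j\ge n}|\hat m_j-m|$ at every sample size and derives sufficient conditions for $r$-quick convergence and for rates of $r$-complete convergence.

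As far as we know, no converse was available for $d\ge2$. A converse must take a different form from the known sufficient conditions: the laws $Q$ with a given minimizer under which $\hat m_n$ converges $r$-quickly do not form a convex set (Example \ref{simplex}). The reason is that observations which are harmless one at a time can move the estimator together. This happens in ordinary heteroscedastic least squares (Example \ref{lp}). Events caused by several big jumps are familiar for paths of heavy-tailed random walks, see Rhee, Blanchet and Zwart \cite{RBZ}, and our upper bound is modelled on the inequality of Fuk and Nagaev \cite{FN}. The role of $d$ observations in regression recalls the fact that a least squares solution is a convex combination of exact fits to $d$ data points, see Ben-Tal and Teboulle \cite{BT}.

Sections 2 and 3 contain the upper and the lower bounds. Section 4 gives the characterisations, with and without rates. Section 5 applies them to regression estimators. Section 6 shows that for general losses no $k$ can be left out, and that outside the scope of our theorems complete convergence need not imply quick convergence. We use the sum rule and the monotonicity of subdifferentials \cite{Rockafellar} without further mention.

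\section{Upper tail-bounds}

We begin with three elementary facts.

\begin{lemma}\label{det}
Let $G,H:\R^d\to\R$ be convex with $H(0)=0$, and let $x,y>0$.
\begin{itemize}
\item[(1)] If $H\le\Gamma$ at the vertices of the cube $[-2x,2x]^d$, then $|H|\le\Gamma$ on $B_{2x}$ and $H$ is $2\Gamma/x$-Lipschitz on $B_x$.
\item[(2)] If $\phi_{2x}(G)>y$, then $\min_{B_{2x}}G\le\min_{B_x}G-xy$. If moreover $|H|<xy/2$ on $B_{2x}$, then $G+H$ has no minimizer in $B_x$.
\item[(3)] If $0<x'<x$, $\phi_{x'}(G)\le y$ and $\min_{|t|=x}H(t)-\max_{B_{x'}}H>2xy$, then $G+H$ attains its minimum and all its minimizers lie in $B_x$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) On the cube, $H\le\Gamma$ and $H(t)\ge-H(-t)\ge-\Gamma$. A subgradient $g$ at a point of $B_x$ therefore satisfies $x|g|\le2\Gamma$.

(2) Fix $t_0\in B_x$ and let $t^*$ minimize $G(t)+y|t-t_0|$ over $B_{2x}$. If $t^*$ were an interior point, $\partial G(t^*)$ would contain a vector of length at most $y$. Hence $|t^*|=2x$ and $G(t^*)+xy\le G(t_0)$. Both assertions follow.

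(3) Choose $t_0\in B_{x'}$ at which $G$ has a subgradient of length at most $y$. For $|t|=x$ we get $G(t)\ge G(t_0)-2xy$, and so $(G+H)(t)>(G+H)(t_0)$. By convexity this extends to all $|t|\ge x$.
\end{proof}

Part (1) with $x=2$ shows that $\lambda:=\E\Lambda$ is finite. It is positive because $m$ is unique. Let
\[
 q(u):=\inf\{y\ge0:\PP(\Lambda>y)\le u\},\qquad0<u<1.
\]
Then $\PP(\Lambda>q(u))\le u$, and under Lebesgue measure $q$ has the law of $\Lambda$. For $0<x\le x_0:=1/(2\sqrt d)$ put
\[
 a(x):=\min_{|t|=x}F(t)>0,\qquad b(x):=\max_{|t|\le2\sqrt d\,x}F(t),\qquad\kappa(x):=\frac{b(x)}{a(x)}.
\]
Convexity gives $\kappa(x)\ge2\sqrt d$. In the following supremal inequality, $y$ is the force with which $n$ typical observations pull the estimator back from distance $x$.

\begin{theorem}\label{upper}
Let $n\in\mathbb N$, $0<x\le x_0$, $\kappa:=\kappa(x)$ and $y:=n\,a(x)/x$. Let $A>0$ and $D\ge6$ satisfy
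\begin{equation}\label{AD}
 Dn\,\E[\Lambda;\Lambda>A]\le y/40,
\end{equation}
and put $\sigma^2:=\E[\Lambda^2;\Lambda\le A]$. Then, with $C_0:=2^{12}$,
\begin{equation}\label{up}
 \PP\Big(\max_{n\le j\le2n}|\hat m_j-m|>x\Big)\le(C_0\kappa)^d\exp\Big\{-\frac{y^2}{C_0(n\sigma^2+Ay)}\Big\}+\sum_{l=1}^{2n}\Pi_l,
\end{equation}
where
\[
 \Pi_l:=\binom{2n}{l}\,\PP\Big(\phi_{x/(4\kappa)}(S_l)>\frac y8,\ \min_{i\le l}\Lambda_i>q\Big(\frac l{2Dn}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Write $a=a(x)$, $b=b(x)$ and $\mu=\E[\Lambda;\Lambda>A]$. Let $S_j^A:=\sum_{i\le j}f_i1_{\{\Lambda_i\le A\}}$ and $F^A:=\E S_1^A$. These functions are convex, and $|F^A(t)-F(t)|\le\mu|t|$ on $B_1$.

We first treat the small observations, in the manner of the convexity lemma \cite{Pollard}. Let $T$ consist of the vertices of $[-2x,2x]^d$ and of an $x/(384\kappa)$-net in $B_x$ with at most $(1152\kappa)^d$ points. Then $T\subset B_1$. Consider the event
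\[
 \Omega_0:=\big\{|S_j^A(t)-jF^A(t)|\le y|t|/32\text{ for all }t\in T,\ j\le2n\big\}.
\]
After division by $|t|$, the centred summands are bounded by $2A$ and have variance at most $\sigma^2$. By the maximal form of Bernstein's inequality,
\[
 \PP(\Omega_0^c)\le2|T|\exp\Big\{-\frac{(y/32)^2}{4n\sigma^2+Ay/24}\Big\},
\]
which is at most the first term in (\ref{up}).

Since $2\sqrt d\,xy\le nb$ and $2n\mu\le y/120$, on $\Omega_0$ both $S_j^A$ and $jF^A$ are at most $3nb$ at the vertices of the cube. By Lemma \ref{det}(1) their difference is $12\kappa y$-Lipschitz on $B_x$. Hence, on $\Omega_0$,
\begin{equation}\label{small}
 |S_j^A-jF^A|\le xy/16\quad\text{on }B_x\text{ for all }j\le2n.
\end{equation}

Now fix $j\in[n,2n]$. Arrange those $\Lambda_i$, $i\le j$, which exceed $A$ in decreasing order $\Lambda_{(1)}\ge\Lambda_{(2)}\ge\dots$. Let $l$ be the largest index with $\Lambda_{(l)}>q(l/(2Dn))$, and $l:=0$ if there is none. Let $I$ be the set of indices of the $l$ largest observations. Since $q1_{\{q>A\}}$ is non-increasing, the other large observations satisfy
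\[
 \sum_{i>l}\Lambda_{(i)}\le\sum_{i=1}^{2n}\big(q1_{\{q>A\}}\big)\Big(\frac i{2Dn}\Big)\le2Dn\int_0^1q1_{\{q>A\}}\,du=2Dn\mu.
\]
Together with (\ref{small}) and (\ref{AD}), this shows that on $\Omega_0$ the convex function $H:=S_j-f_I$ satisfies
\[
 |H-jF|\le xy/16+2(D+1)n\mu x\le xy/8\quad\text{on }B_x.
\]
For $x':=x/(4\kappa)$ convexity gives $\max_{B_{x'}}F\le a/4$. Therefore
\[
 \min_{|t|=x}H(t)-\max_{B_{x'}}H\ge\tfrac34na-\tfrac14xy=\tfrac12xy.
\]
By Lemma \ref{det}(3), $|\hat m_j-m|>x$ is then possible only if $\phi_{x'}(f_I)>y/8$. In that case $l\ge1$, and $\min_{i\in I}\Lambda_i>q(l/(2Dn))$ by construction. A union bound over the non-empty sets $I\subset\{1,\dots,2n\}$ gives (\ref{up}).
\end{proof}

The next lemma links $\Pi_l$ to the variables $V_k$. For regression losses it is a statement of Helly type. Put $d^*:=d$ if $h$ is of regression type and $d^*:=\infty$ otherwise.

\begin{lemma}\label{helly}
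Let $0<x\le1/2$, $|I|=l$ and $\phi_{2x}(f_I)>y>0$. Then there is a non-empty $J\subset I$ with $|J|\le d^*$ and
\[
 V_J(x)>\eta:=\frac{y}{3\cdot2^d\,l}.
\]
\end{lemma}

\begin{proof}
For general $h$ take $J:=\{i\in I:\Lambda_i>y/(2l)\}$. The omitted summands change each subgradient on $B_{2x}$ by at most $y/2$. So $\phi_x(f_J)\ge\phi_{2x}(f_J)>y/2$, which gives the assertion.

Let $h$ be of regression type, and let $t^*$ minimize $f_I$ over $B_{2x}$. Then $|t^*|=2x$, and some $v\in\partial f_I(t^*)$ is a negative multiple of $t^*$. As $|v|>y$, we have $\langle v,t-t^*\rangle>xy$ for $t\in B_x$. Consequently
\begin{equation}\label{star}
 \langle v',t-t^*\rangle>0\qquad\text{whenever }t\in B_x\text{ and }|v'-v|\le y/3.
\end{equation}
Write $v=\sum_{i\in I}g_i$ with $g_i\in\partial f_i(t^*)$. Consider the linear program of minimizing $\sum_ic_i$ subject to $\sum_ic_ig_i=v$ and $c\ge0$. A basic optimal solution $c$ has a support $J$ with $|J|\le d$, and $\max_ic_i\le l$.

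Call $J$ \emph{degenerate} if $|\sum_{i\in J}\theta_ig_i|\le\eta$ for some $\theta\in\R^J$ with $\max_i|\theta_i|=1$. In that case we may assume that some $\theta_i$ equals $1$. We then replace $c$ by $c-u\theta$, where
\[
 u:=\min\{c_i/\theta_i:\theta_i>0\}\le\max_ic_i.
\]
The new coefficients are non-negative, their support is smaller, and their maximum has at most doubled. The vector $\sum_ic_ig_i$ has moved by at most $u\eta$. We repeat this as long as the support is degenerate. There are at most $d$ steps, so the total displacement is less than $2^dl\eta=y/3$. Thus (\ref{star}) applies to the final vector $v'=\sum_{i\in J}c_ig_i$. In particular the final support $J$ is non-empty. It is also non-degenerate, whence $\Lambda_i\ge|g_i|>\eta$ for $i\in J$.

Let $t\in B_x$ and $g\in\partial f_J(t)$. All subgradients of $f_i$ lie on one line through the origin. Hence $g=\sum_{i\in J}\theta_ig_i$ with $\theta_ig_i\in\partial f_i(t)$. By (\ref{star}) there is an $i\in J$ with $\langle g_i,t-t^*\rangle>0$. Monotonicity gives $(\theta_i-1)\langle g_i,t-t^*\rangle\ge0$, so $\theta_i\ge1$. Since $J$ is non-degenerate, $|g|>\eta$. Thus $\phi_x(f_J)>\eta$.
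\end{proof}

We obtain two bounds for the terms in (\ref{up}). With $c_d:=24\cdot2^d$,
\begin{equation}\label{Pi}
 \Pi_l\le\Big(\frac eD\Big)^l\qquad\text{and}\qquad\Pi_l\le2^{-l}\sum_{k=1}^{l\wedge d^*}(12n)^k\,\PP\Big(V_k\Big(\frac x{8\kappa}\Big)>\frac y{c_dl}\Big).
\end{equation}
The first follows from $\binom{2n}l(l/(2Dn))^l\le(e/D)^l$. For the second, apply Lemma \ref{helly}, sum over the possible sets $J$, and use the independence of the $l-k$ observations outside $J$. The resulting factor is
\[
 \binom{2n}l\binom lk\Big(\frac l{2Dn}\Big)^{l-k}\le(2n)^kD^{k-l}\frac{l^l}{l!}\le(2en)^k\Big(\frac eD\Big)^{l-k}\le(12n)^k2^{-l}.
\]

\begin{corollary}\label{cor}
\begin{itemize}
\item[(1)] Let $h$ be of regression type and $0<x\le x_0$. There are $\delta\in(0,1]$ and $C<\infty$ such that for all $n$
\[
 \PP\Big(\max_{n\le j\le2n}|\hat m_j-m|>x\Big)\le Ce^{-\delta n}+\sum_{k=1}^d(12n)^k\sum_{l\ge1}2^{-l}\,\PP\big(V_k(\delta)>\delta n/l\big).
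\]
\item[(2)] Let $1/2<\nu\le1$ and $\E\Lambda^s<\infty$ for some $s>1/\nu$. Let $x_n\in(0,x_0]$ be such that $\kappa_n:=\kappa(x_n)$ grows at most polynomially and $y_n:=n\,a(x_n)/x_n\ge cn^\nu$ for some $c>0$. Then for each $r>0$ there is a $K\in\mathbb N$ with
\[
 \PP\Big(\max_{n\le j\le2n}|\hat m_j-m|>x_n\Big)\le O(n^{-r-1})+\sum_{k=1}^{K\wedge d^*}(12n)^k\,\PP\Big(V_k\Big(\frac{x_n}{8\kappa_n}\Big)>\frac{y_n}{c_dK}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
(1) Take $D=6$ and a constant $A$ so large that (\ref{AD}) holds. Then use the second bound in (\ref{Pi}).

(2) We may assume $s\le2$. Put $\theta:=(s\nu-1)/(2s)$, $A:=n^{\nu-\theta}$ and $D:=6n^\theta$. Then
\[
 Dn\,\E[\Lambda;\Lambda>A]\le DnA^{1-s}\E\Lambda^s=O(n^{\nu-s\theta})=o(y_n),
\]
so (\ref{AD}) holds for large $n$. Moreover $n\sigma^2\le nA^{2-s}\E\Lambda^s=o(Ay_n)$. Since $y_n/A\ge cn^\theta$, the first term in (\ref{up}) decays faster than every power of $n$. Choose $K\ge(r+1)/\theta$, and use the first bound in (\ref{Pi}) for $l>K$ and the second for $l\le K$.
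\end{proof}

\section{Lower tail-bounds}

The sums appearing in Corollary \ref{cor} also bound the error from below. This remains true when the maximum over $j$ is replaced by the minimum.

\begin{theorem}\label{lower}
For $n\in\mathbb N$, $0<x\le1/2$ and $y>0$,
\[
 \PP\Big(\min_{n\le j\le2n}|\hat m_j-m|>x\Big)\ge\pi_n(x,y)\sum_{k=1}^n\binom nk\PP\big(V_k(2x)>y\big),
\]
where
\[
 \pi_n(x,y):=\PP\Big(\max_{i\le2n}\Lambda_i\le y,\ \max_{j\le2n}\max_{B_{2x}}|S_j|<\frac{xy}2\Big).
\]
Moreover $\pi_n(x,16\lambda n)\ge1/2$.
\end{theorem}

\begin{proof}
For non-empty $I\subset\{1,\dots,n\}$ let $E_I$ be the event on which the following hold:
\begin{itemize}
\item $V_I(2x)>y$;
\item $\Lambda_i\le y$ for all $i\le2n$ outside $I$;
\item all partial sums of these remaining $f_i$ are less than $xy/2$ in modulus on $B_{2x}$.
\end{itemize}
By independence, $\PP(E_I)\ge\pi_n(x,y)\PP(V_{|I|}(2x)>y)$. On $E_I$ we have $I=\{i\le2n:\Lambda_i>y\}$, so the events are disjoint. By Lemma \ref{det}(2) with $G=f_I$, on $E_I$ none of $S_n,\dots,S_{2n}$ has a minimizer in $B_x$. This proves the inequality.

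For $y=16\lambda n$, Markov's inequality gives $\sum_{i\le2n}\Lambda_i<y/4$ with probability at least $1/2$. This event implies the one defining $\pi_n$.
\end{proof}

\section{Characterisation of complete and quick convergence}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $r>0$. Suppose that $h$ is of regression type, or that $\E\Lambda^s<\infty$ for some $s>1$. Then the following are equivalent.
\begin{itemize}
\item[(a)] $\hat m_n\to m$ $r$-quickly.
\item[(b)] $\hat m_n\to m$ $r$-completely.
\item[(c)] $\E N_\eps^r<\infty$ for all $\eps>0$.
\item[(d)] $(C_k)$ holds for all $k\in\mathbb N$.
\end{itemize}
If $h$ is of regression type, then (d) is equivalent to $(C_1),\dots,(C_d)$. If $\E\Lambda^s<\infty$ with $s>1$, then $(C_k)$ holds automatically for $k\ge r/(s-1)$.
\end{theorem}

\begin{proof}
Since $N_\eps\le L_\eps$ and $\PP(|\hat m_n-m|>\eps)\le\PP(L_\eps\ge n)$, statement (a) implies (b) and (c). Each of (b) and (c) implies
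\begin{equation}\label{minsum}
 \sum_nn^{r-1}\PP\Big(\min_{n\le j\le2n}|\hat m_j-m|>\eps\Big)<\infty\qquad\forall\;\eps>0;
\end{equation}
for (c), note that $N_\eps\ge n$ on the event in question. By Theorem \ref{lower},
\[
 \sum_nn^{r+k-1}\PP\big(V_k(2\eps)>16\lambda n\big)<\infty
\]
for all $k$ and all $\eps\le1/2$. This is (d). So far only the standing assumptions have been used.

Now assume $(C_k)$ for all $k\le d^*$. It suffices to consider $\eps\le x_0$. Let $E_n$ be the event that $\max_{n\le j\le2n}|\hat m_j-m|>\eps$. If $|\hat m_j-m|>\eps$, then $E_n$ occurs for all $n\in[j/2,j]$. Hence, with a constant depending only on $r$,
\begin{equation}\label{Lsum}
 \E L_\eps^r\le C\sum_nn^{r-1}\PP(E_n).
\end{equation}
For every $u>0$,
\[
 \sum_nn^{r+k-1}\PP\big(V_k(\delta)>un\big)\le u^{-r-k}\,\E V_k(\delta)^{r+k}.
\]
For regression losses the series in (\ref{Lsum}) therefore converges by Corollary \ref{cor}(1), because $\sum_l2^{-l}l^{r+k}<\infty$. Under the moment assumption it converges by Corollary \ref{cor}(2) with $x_n=\eps$ and $\nu=1$. This gives (a).

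Finally, let $\E\Lambda^s<\infty$. Then
\begin{equation}\label{auto}
 \PP\big(V_k(\eps)>y\big)\le\PP(\Lambda>y)^k\le Cy^{-s(k-1)}\PP(\Lambda>y).
\end{equation}
This yields $(C_k)$ as soon as $r+k-s(k-1)\le s$, that is, $k\ge r/(s-1)$.
\end{proof}

For the arithmetic mean, $h(z,t)=|t|^2/2-\langle z,t\rangle$, we have $V_1(\eps)=(|X_1-m|-\eps)_+$ and $\Lambda=|X_1-m|+1$. So $(C_1)$ reads $\E|X_1|^{r+1}<\infty$ and implies all other conditions, in agreement with Baum and Katz.

We turn to rates. For $\gamma>0$ let $L_{\eps,\gamma}$ and $N_{\eps,\gamma}$ be the last index and the number of indices $n$ with $|\hat m_n-m|>\eps n^{-\gamma}$. Suppose that for some $\tau,c_1,c_2>0$
\begin{equation}\label{growth}
 c_1|t|^{1+\tau}\le F(t)\le c_2|t|^{1+\tau}\qquad\forall\;t\in B_1.
\end{equation}
A positive definite Hessian of $M$ at $m$ corresponds to $\tau=1$.

\begin{theorem}\label{rates}
Assume (\ref{growth}). Let $r,\gamma>0$ with $\nu:=1-\gamma\tau>1/2$, and let $\E\Lambda^s<\infty$ for some $s>1/\nu$. Then the following are equivalent.
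\begin{itemize}
\item[(a)] $\E L_{\eps,\gamma}^r<\infty$ for all $\eps>0$.
\item[(b)] $\sum_nn^{r-1}\PP(n^\gamma|\hat m_n-m|>\eps)<\infty$ for all $\eps>0$.
\item[(c)] $\E N_{\eps,\gamma}^r<\infty$ for all $\eps>0$.
\item[(d)] For all $\eps\in(0,1]$ and all $k\le d^*$ with $k<r/(s\nu-1)$,
\[
 \sum_nn^{r+k-1}\,\PP\big(V_k(\eps n^{-\gamma})>\eps n^\nu\big)<\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $x_n:=\eps n^{-\gamma}$ with $\eps\le x_0$. As before, (a) implies (b) and (c), and each of these implies (\ref{minsum}) with $x_n$ in place of $\eps$.

Let $z_n:=10n\,b(x_n)/x_n$. By (\ref{growth}), $z_n/(\eps^\tau n^\nu)$ lies between two positive constants which do not depend on $\eps$ or $n$. We claim that $\pi_n(x_n,z_n)\to1$. With $s':=s\wedge2$ we have $nz_n^{-s'}\to0$, and hence $\PP(\max_{i\le2n}\Lambda_i>z_n)\to0$. Independent centred variables satisfy $\E|\sum_i\xi_i|^{s'}\le2\sum_i\E|\xi_i|^{s'}$, see \cite{vBE}. Together with Doob's inequality this gives, at each vertex $t$ of $[-2x_n,2x_n]^d$,
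\[
 \PP\Big(\max_{j\le2n}|S_j(t)-jF(t)|>n\,b(x_n)\Big)\le\frac{Cn\,x_n^{s'}}{(n\,b(x_n))^{s'}}=O(nz_n^{-s'}).
\]
Outside these events Lemma \ref{det}(1) yields $|S_j|\le3n\,b(x_n)<x_nz_n/2$ on $B_{2x_n}$, which proves the claim. Theorem \ref{lower} now gives $\sum_nn^{r+k-1}\PP(V_k(2x_n)>z_n)<\infty$. As $\eps$ is arbitrarily small and $V_k$ is non-increasing, (d) follows.

Conversely assume (d). For $k\ge r/(s\nu-1)$ the series in (d) converges as well, since by (\ref{auto}) it is dominated by a multiple of $\sum_nn^{s\nu-1}\PP(\Lambda>\eps n^\nu)<\infty$. By (\ref{growth}) the sequence $\kappa(x_n)$ is bounded and $n\,a(x_n)/x_n\ge c_1\eps^\tau n^\nu$. So Corollary \ref{cor}(2), and (d) with a smaller $\eps$, give
\[
 \sum_nn^{r-1}\PP\Big(\max_{n\le j\le2n}|\hat m_j-m|>x_n\Big)<\infty.
\]
The argument for (\ref{Lsum}) shows that $\E L^r_{2^\gamma\eps,\gamma}<\infty$.
\end{proof}

\begin{remark}
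If $r\le s\nu-1$, then (d) is empty and (a) holds. For this conclusion the lower bound in (\ref{growth}) is enough, because $b(x)\le2\sqrt d\,\lambda x$ keeps $\kappa(x_n)$ polynomial and (\ref{auto}) does not depend on the radius. For $\tau=1$ we obtain the range $r\le s(1-\gamma)-1$ in every dimension, and the arithmetic mean shows that it cannot be enlarged. Section 6 of Ferger \cite{Ferger} has the smaller range $r<s(1/2-\gamma)$, for $d=1$ and $s>2$.
\end{remark}

If $h$ is arbitrary and $\Lambda$ has only a first moment, the number of relevant observations can no longer be bounded in advance. There is still a criterion, provided $M$ has no kink at $m$. Put
\[
 \Sigma_n(\eps):=\sum_{l=1}^{2n}\binom{2n}l\PP\Big(\phi_\eps(S_l)>\eps n,\ \min_{i\le l}\Lambda_i>q\Big(\frac l{12n}\Big)\Big).
\]

\begin{theorem}\label{diff}
Let $r>0$ and let $M$ be differentiable at $m$. Then each of the statements (a), (b), (c) of Theorem \ref{main} is equivalent to
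\begin{equation}\label{series}
 \sum_nn^{r-1}\Sigma_n(\eps)<\infty\qquad\forall\;\eps\in(0,1].
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{upper} with $D=6$ and constant $A$, combined with (\ref{Lsum}), shows that (\ref{series}) implies (a). We know that (a) implies (b) and (c). Each of these implies (\ref{series}) once we find, for every $\eps$, a $\delta>0$ such that for large $n$
\begin{equation}\label{levy}
 \Sigma_n(\eps)\le10P_n+2^{1-\sqrt n},\qquad P_n:=\PP\Big(\min_{4n\le j\le5n}|\hat m_j-m|>\delta\Big).
\end{equation}

Differentiability means $b(\delta)=o(\delta)$. Choose $\delta\le\min\{\eps/2,x_0\}$ with $b(\delta)\le\eps\delta/40$. Let $p_l$ be the probability in the $l$-th term of $\Sigma_n(\eps)$. As in (\ref{Pi}) this term is at most $2^{-l}$, so the terms with $l>\sqrt n$ contribute at most $2^{1-\sqrt n}$.

Let $l\le\sqrt n$ and $I\subset\{1,\dots,4n\}$ with $|I|=l$. Let $E_I$ be the intersection of the following three events:
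\begin{itemize}
\item $\phi_\eps(f_I)>\eps n$ and $\min_{i\in I}\Lambda_i>q(l/(12n))$;
\item $\Lambda_i\le q(l/(12n))$ for all $i\le5n$ outside $I$;
\item all partial sums of these remaining $f_i$ are at most $\eps\delta n/4$ at the vertices of $[-2\delta,2\delta]^d$.
\end{itemize}
The first has probability $p_l$ and is independent of the other two. The second has probability at least $(1-l/(12n))^{5n}\ge e^{-l/2}$. Given the second, the remaining observations are i.i.d. Their law has $Q$-density at most $2$ and tends to $Q$ in total variation, uniformly in $l\le\sqrt n$. Truncation at a large constant, Markov's inequality and Kolmogorov's inequality therefore show that at each vertex $t$ the partial sums of $j\le5n$ terms deviate from $jF(t)$ by $o(n)$ in probability, uniformly in $j$ and $l$. As $5n\,b(\delta)\le\eps\delta n/8$, the third event has conditional probability at least $1/2$ for large $n$.

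For fixed $l$ the events $E_I$ are disjoint. By Lemma \ref{det}(1) and (2) they are contained in the event defining $P_n$. Thus
\[
 P_n\ge\tfrac12e^{-l/2}\binom{4n}lp_l\ge\tfrac12\Big(\frac2{\sqrt e}\Big)^l\binom{2n}lp_l.
\]
Since $2\sum_{l\ge1}(\sqrt e/2)^l<10$, summation over $l$ gives (\ref{levy}).
\end{proof}

\section{Regression estimators}

In our first example $V_1(\eps)$ is bounded, so that $(C_1)$ holds for every $r$. The speed of convergence is determined by pairs of almost collinear design points. The letters $c$ and $C$ denote positive constants which may change from line to line.

\begin{example}[\textbf{Least squares and least absolute deviations}]\label{lp}
Let $Y=\langle Z,m\rangle+e$ with $Z=R\Theta$ and $e=R^\beta\xi$. Here $R$, $\Theta$, $\xi$ are independent, $\PP(R>u)=u^{-\alpha}$ for $u\ge1$, $\Theta$ is uniform on the unit sphere, and $\xi$ is uniform on $[-1,1]$. Take the loss $|Y-\langle Z,t\rangle|^p$, where $1\le p<\alpha$ and $0<\beta<1$. The standing assumptions hold by the symmetry of $\xi$, and $pR^p\le\Lambda\le p2^{p-1}R^p$. Put
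\[
 r^*:=\frac{2\alpha+(d-1)(1-\beta)}{p\beta}-2>0.
\]
\emph{For $d=1$ the estimator converges $r$-quickly for all $r$. For $d\ge2$ it converges $r$-quickly if and only if $r<r^*$, and for each $\eps\le x_0$ and all large $n$}
\begin{equation}\label{exact}
 c\,n^{-r^*}\le\PP(|\hat m_n-m|>\eps)\le\PP\Big(\sup_{j\ge n}|\hat m_j-m|>\eps\Big)\le C\,n^{-r^*}.
\end{equation}
We show that $V_1(\eps)$ is bounded, and that for $d\ge2$ and large $y$
\begin{equation}\label{tails}
 \PP\big(V_2(\eps)>y\big)\ge c\,y^{-r^*-2},\qquad\PP\big(V_k(\eps)>y\big)\le C\,y^{-r^*-k}\quad(2\le k\le d).
\end{equation}
All assertions then follow from Theorems \ref{lower} and \ref{main}, and from Corollary \ref{cor}(1) summed over dyadic blocks.

For the lower bound let $T\ge1$ and $\rho:=T^{\beta-1}$. Suppose that $R_1,R_2\in[T,2T]$, that $\xi_1\ge1/2$ and $\xi_2\le-1/2$, and that the angle between $\Theta_1$ and $\Theta_2$ lies in $[\rho/8,\rho/4]$. This has probability at least $cT^{-2\alpha}\rho^{d-1}$. For $|t|\le1$ the two numbers $(e_i-\langle Z_i,t\rangle)/R_i$ differ by at least $\rho/4$. So one of the two residuals has modulus at least $T^\beta/8$. A subgradient of $f_1+f_2$ at $t$ is a linear combination of $Z_1$ and $Z_2$, and the coefficient belonging to that residual has modulus at least $cT^{\beta(p-1)}$. Each $Z_i$ has distance at least $cT^\beta$ from the line spanned by the other. Hence $V_2(\eps)\ge cT^{p\beta}$, which gives the first part of (\ref{tails}).

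For the upper bound suppose that $V_k(\eps)>y$. Put $w:=y^{1/p}$, $T:=w^{1/\beta}$ and $\rho:=T^{\beta-1}$. Then $R_i\ge cw$ for all $i\le k$. Since the loss is non-negative, Lemma \ref{det}(2) gives $\sum_i|e_i-\langle Z_i,t\rangle|^p\ge\eps y/2$ for all $t\in B_{\eps/2}$. So the vector $(e_i)$ has distance at least $cw$ from the convex set $\{(\langle Z_i,t\rangle)_i:t\in B_{\eps/2}\}$. By separation there is a unit vector $u\in\R^k$ with
\[
 \sum_iu_ie_i\ge cw+\frac\eps2\Big|\sum_iu_iZ_i\Big|.
\]
Let $W:=\max_i|u_i|R_i^\beta$ and $v_i:=u_iR_i$. Then $W\ge cw$ and $|\sum_iv_i\Theta_i|\le CW$. At the cost of a factor $k!$ in the probability, assume $|v_1|\ge|v_2|\ge\dots$. An index attaining $W$ has $R_i\ge cT$ and $|v_i|=WR_i^{1-\beta}$. Therefore $|v_1|\ge cW/\rho$ and
\begin{equation}\label{dep}
 \Big|\Theta_1+\sum_{i=2}^k\frac{v_i}{v_1}\Theta_i\Big|\le C\rho.
\end{equation}
For large $y$ this forces $k\ge2$, so $V_1(\eps)$ is bounded. It also forces $|v_2|\ge c|v_1|$. Since $|v_i|\le WR_i^{1-\beta}$, we get $R_1,R_2\ge cT$.

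For $i\ge3$ we have $|v_i/v_1|\le C\rho R_i/w$. Rounding these ratios to multiples of $\rho$ leaves at most $\prod_{i\ge3}(CR_i/w)$ possibilities. Given all variables except $\Theta_2$, each possibility confines $\Theta_2$, by (\ref{dep}), to two caps of radius $C\rho$. Hence
\[
 \PP\big(V_k(\eps)>y\big)\le CT^{-2\alpha}\rho^{d-1}\big(\E[R/w;R\ge cw]\big)^{k-2}\le Cy^{-r^*-2}\,y^{-(k-2)\alpha/p}.
\]
As $\alpha>p$, this completes the proof of (\ref{tails}).

For least squares with $d=2$, $\alpha=3$ and $\beta=1/2$ the exact range is $r<9/2$. Niemiro's bound gives $r<1/2$.
\end{example}

The next example shows that the number $d$ in Theorem \ref{main} cannot be lowered.

\begin{example}[\textbf{Simplex}]\label{simplex}
Let $d\ge2$ and $r>0$, and take the loss $|Y-\langle Z,t\rangle|$. Let $\theta_1,\dots,\theta_d$ be unit vectors forming a regular simplex in $\R^{d-1}$ with centre $0$. Let $n_0:=1$ and let $n_1<n_2<\dots$ grow rapidly. For each \emph{level} $l\ge1$ and each $i\le d$, give mass $p_l:=n_l^{-1-r/d}$ to the point
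\[
 Z=n_l\,(l\theta_i,1),\qquad Y=n_l.
\]
Divide the remaining mass equally among the $d$ points at which $Y=0$ and $Z$ is a coordinate vector. These form level $0$. For sufficiently rapid growth the positive levels contribute so little to $\E|Z|$ that $m=0$ is the unique minimizer. We may also assume that $\sum_lp_l(ln_{l-1})^{r+d}<\infty$.

At any $t\in B_{1/2}$ the residuals of the $d$ points of level $l$ add up to $dn_l(1-t_d)>0$. Every subgradient of the sum of their losses is thus of the form $\sum_ic_iZ_i$ with $\max_i|c_i|=1$. The vectors $(\theta_i,1)$ form a basis, so its length is at least $cn_l$. It follows that
\[
 \E V_d(1/2)^{r+d}\ge c\sum_lp_l^dn_l^{r+d}=\infty.
\]

Now consider any other tuple of $k\le d$ observations, with highest level $l\ge1$. If all of them have level $l$, they are fitted exactly by some $t$ with $t_d=0$ and $|t|\le C/l$. Then $V_k(\eps)=0$ for large $l$. Otherwise $V_k(\eps)\le ln_{l-1}$, and such tuples have probability at most $d^2p_l$. Hence $(C_1),\dots,(C_{d-1})$ hold and only $(C_d)$ fails.

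Let $Q_i$ be obtained from this law $Q$ by moving the whole mass of each positive level to its $i$-th point. By the last paragraph, $Q_i$ satisfies $(C_1),\dots,(C_d)$. So $\hat m_n\to0$ $r$-quickly under every $Q_i$, but not under their average $Q$. In particular, no family of conditions $\int\psi\,dQ<\infty$, with non-negative $\psi$ depending on $h$, $m$ and $r$, can characterise $r$-quick or $r$-complete convergence.
\end{example}

\section{Counterexamples in the plane}

Theorems \ref{main} and \ref{diff} leave out one case: $h$ is not of regression type, $\Lambda$ has no moment beyond the first, and $M$ has a kink at $m$. We have no criterion there, and part (2) below shows that the equivalence itself breaks down.

\begin{theorem}\label{counter}
Let $d=2$ and $r>0$.
\begin{itemize}
\item[(1)] For each $k\ge2$ there are $h$ and $Q$, with $\E\Lambda^s<\infty$ for some $s>1$, such that $(C_k)$ fails and $(C_{k'})$ holds for all $k'\ne k$.
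\item[(2)] There are $h$ and $Q$ satisfying the standing assumptions such that $\hat m_n\to m$ $r$-completely but not $r$-quickly.
\end{itemize}
\end{theorem}

\begin{proof}
Put $k_l:=k$ for part (1) and $k_l:=2^l+1$ for part (2). Integers $n_l$ are chosen below, and $p_l$ is defined by
\begin{equation}\label{pl}
 n_l^r\,(n_lp_l)^{k_l}=(k_l-1)!.
\end{equation}
Write $t=(u,v)$. Each observation has the loss $|u|+|v|+g(u,v)$. At each level $l\ge1$ there are two types, each with probability $p_l$:
\begin{align*}
 \text{type I:}\quad&g=16n_l\,(1-4^lv)_+,\\
 \text{type II:}\quad&g=16n_l\big(k_l-\tfrac32\big)(4^lv)_++n_l\,(4^{l+1}v-2-u)_+.
\end{align*}
With the remaining probability $g=0$. At level $l$ the function $g$ has Lipschitz constant at most $\Gamma_l:=20k_l4^ln_l$. We call $\Gamma_l$ the \emph{weight} of such an observation. The weight is $0$ if $g=0$, and $\Gamma_0:=0$.

By (\ref{pl}), $n_lp_l\to0$ if $n_l\to\infty$ with $l$ fixed. We can therefore choose integers $n_1'<n_1<n_2'<n_2<\dots$ recursively as follows. We always require $p_l\Gamma_l\le2^{-l-4}$, so that the mean weight is at most $1/8$. Given the levels below $l$, Hoeffding's inequality provides $n_l'$ with
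\[
 \sum_{n\ge n_l'}n^{r-1}\,\PP\big(\text{the levels below $l$ have total weight $>n/2$ in }X_1,\dots,X_n\big)\le2^{-l}.
\]
Then we take $n_l$ so large that also
\[
 p_l\big((n_l')^{r+1}+\Gamma_{l-1}^{r+k_l}\big)\le2^{-l},\qquad p_l\le p_{l-1}/2\ \text{ if }l\ge2,
\]
and that the estimates marked ``$n_l$ large'' below hold. Since $F(t)\ge\frac78|t|$, the standing assumptions hold with $m=0$.

For $n_l'\le n<n_{l+1}'$ let $\Omega_n$ be the event that $X_1,\dots,X_n$ contain no level above $l$, and that the levels below $l$ have total weight at most $n/2$. A higher level occurs with probability at most $4np_{l+1}$. Hence $\sum_nn^{r-1}\PP(\Omega_n^c)<\infty$.

Let $i_1$ and $i_2$ count the observations of types I and II at level $l$. Every $g$ is non-increasing in $u$, and for $u\ge0$ it is non-increasing in $v\le0$. So every minimizer $(\hat u,\hat v)$ of $S_n$ has $\hat u,\hat v\ge0$. On $\Omega_n$ we have the following two facts.
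\begin{itemize}
\item[(i)] If $n<n_l$, $i_1=k_l-1$ and $i_2=1$, then $\hat u\ge2$.

Indeed, for $0\le v<4^{-l}$ the right derivative of $S_n$ in $v$ is at most $\frac32n-4^{l+1}n_l<0$. Hence $\hat v\ge4^{-l}$. At this $v$ and for $u<2$, the right derivative in $u$ is at most $n-n_l<0$.
\item[(ii)] Always $\hat v\le4^{-l}$. Moreover $\hat u=0$ unless $i_2\ge n/n_l$ and $i_1>(k_l-\frac32)i_2$.

Indeed, for $v>4^{-l}$ the left derivative in $v$ is at least $n/2$. So $\hat v\le4^{-l}$, and there the functions $g$ of lower levels do not depend on $u\ge0$. If $\hat u>0$, the left derivative in $u$ is non-positive, which requires $i_2n_l\ge n$ and $\hat v>0$. The left derivative in $v$ is then non-positive too, and it is at least $n/2+16n_l4^l\big((k_l-\frac32)i_2-i_1\big)$.
\end{itemize}

Take $n=n_l-1$. By (\ref{pl}), the event $\{i_1=k_l-1,\ i_2=1\}$ has probability at least $n_l^{-r}/2$ for $n_l$ large. Given this event, Markov's inequality and the bound on $p_{l+1}$ show that $\Omega_n$ has probability at least $1/2$ for large $l$. By (i), $\PP(L_1\ge n_l-1)\ge n_l^{-r}/4$. A finite $r$-th moment would imply $n^r\PP(L_1\ge n)\to0$. So in both parts $\hat m_n$ does not converge $r$-quickly.

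\emph{Part (1).} Let $s:=1+r/(k+1)$. For $n_l$ large, (\ref{pl}) gives $p_l\Gamma_l^s\le2^{-l}$. Thus $\E\Lambda^s<\infty$, and $(C_{k'})$ holds for $k'>k$ by Theorem \ref{main}.

Let $k'<k$ and consider $k'$ observations with highest level $l$, where $4^{-l}\le\eps$. Suppose first that all of them have level $l$. The sum of their functions $g$ is minimized at $(0,4^{-l})$ if type II is absent, and at the origin otherwise, because then $i_1\le k-2$. So $V_{k'}(\eps)\le2k$. If not all of them have level $l$, then $V_{k'}(\eps)\le\Gamma_{l-1}+2$, and this case has probability at most $2kp_l$. Hence $(C_{k'})$ holds. By Theorem \ref{main}, the one remaining condition $(C_k)$ must fail.

\emph{Part (2).} Let $4^{-l}\le\eps$, $n_l'\le n<n_{l+1}'$ and $J:=\lceil n/n_l\rceil$. By (ii), on $\Omega_n$ an error larger than $\eps$ requires $i_2\ge J$ and $i_1>(k_l-\frac32)J$.

For $J=1$ this has probability at most $(np_l)^{k_l}/(k_l-1)!$. By (\ref{pl}), for $n_l$ large,
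\[
 \sum_{n\le n_l}n^{r-1}\frac{(np_l)^{k_l}}{(k_l-1)!}\le\frac{(1+1/n_l)^{r+k_l}}{r+k_l}\le\frac2{k_l}.
\]
For $J\ge2$ at least $J+k_l$ observations of level $l$ are needed, since $k_l\ge3$. This has probability at most $(2en_lp_l)^{J+k_l}$. By (\ref{pl}), these $n$ contribute at most
\[
 C(2e)^{k_l}(k_l-1)!\sum_{J\ge2}J^r(2en_lp_l)^J,
\]
where $C$ depends only on $r$. This is at most $2^{-l}$ for $n_l$ large. Since $\sum_l1/k_l<\infty$, we conclude that $\sum_nn^{r-1}\PP(|\hat m_n|>\eps)<\infty$.
\end{proof}

\end{document}
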